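# Integrated Learning and Optimization with Misspecified Predictors: A Tractability Dichotomy for Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear optimization, a model can predict costs badly and still make optimal decisions. We determine the feasible polytopes for which such a model can be learned efficiently from noisy costs. Under an identifiability condition and a margin condition, they are exactly the *belt polytopes*, those with the normal fan of a zonotope. On a belt polytope the decision loss has no spurious local minima, and polynomially many samples and solver calls give a near-optimal model. On every other polytope spurious minima occur, and learning takes superpolynomial time. This lower bound is unconditional for statistical query algorithms, and holds for all algorithms if noisy XOR is hard. In particular, ranking is tractable, while among 0/1 polytopes only affine cubes are.

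## 1 Introduction

A dispatcher chooses a route before travel times are known, and a planner orders jobs before their durations are known. Each observes a context $x$, predicts a cost vector $\hat c(x)$, and minimizes $\hat c(x)^\top w$ over a feasible set $W$. *Sequential Learning and Optimization* (SLO) fits the predictor for accuracy. *Integrated Learning and Optimization* (ILO) fits it for the quality of its decisions (Elmachtoub and Grigas, 2022). SLO is hard to beat when the hypothesis set $\mathcal H$ contains the conditional mean cost (Hu et al., 2022), so the case for ILO rests on misspecification.

Bennouna et al. (2025) distinguish two kinds of misspecification. The set $\mathcal H$ is *prediction-misspecified* if it misses the conditional mean cost. It is *decision-misspecified* if none of its members makes optimal decisions. They observe that SLO and the SPO+ surrogate can fail even when $\mathcal H$ is decision-well-specified, and they seek a method that is both consistent and tractable for every $W$.

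We ask when such a method can exist. Suppose that some linear model makes the optimal decision in every context. Can an efficient algorithm find it, or find any policy that is nearly as good? We answer this question for every polytope. Earlier work is reviewed in Appendix A.1.

### 1.1 Problem setup

Let $W\subset\mathbb R^d$ be a polytope, translated and scaled to contain $0$ and have diameter $1$. Norms are Euclidean unless marked otherwise. Write $W^\star(v)=\arg\min_{w\in W}v^\top w$, and call its elements the *minimizers of $v$*. A solver returns a vertex $w(v)\in W^\star(v)$.

The data are independent samples $(x,c)\sim P$ with $\|c\|\le1$. The conditional mean $\mu(x)=\mathbb E(c\mid x)$ need not be linear or continuous, and the noise may depend on $x$. The hypothesis set is
$$\mathcal H=\{\hat c_\theta(x)=\Phi_0(x)+\Phi(x)\theta:\ \theta\in Q\},\qquad Q=[-1,1]^m .$$
This is a linear model with its scale fixed. The homogeneous model $\Psi(x)\vartheta$, with $\vartheta\in\mathbb R^{m+1}\setminus\{0\}$, makes the same decisions as a union of $2(m+1)$ such sets, obtained by fixing a largest coordinate of $\vartheta$ at $\pm1$. One can run an algorithm on each set and keep the best output on fresh data.

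Let $w_\theta(x)=w(\hat c_\theta(x))$. The decision loss and the regret of a policy $\pi$ are
$$\ell_P(\theta)=\mathbb E\big(c^\top w_\theta(x)\big),\qquad \mathrm{Reg}(\pi)=\mathbb E\Big(\mu(x)^\top\pi(x)-\min_{w\in W}\mu(x)^\top w\Big).$$
Let $\theta^\star$ minimize $\ell_P$ on $Q$. The *decision misspecification gap* of Bennouna et al. (2025) is $\gamma_{\rm dec}=\mathrm{Reg}(w_{\theta^\star})$.

Our first assumption concerns only the features. It says that distances between parameters and distances between policies are comparable.

**Assumption 1** (identifiability). For each $\theta\in2Q$, the minimizer of $\hat c_\theta(x)$ is almost surely unique. There are $0<\lambda\le1\le\Lambda$ such that, for all $\theta,\theta'\in2Q$,
$$\lambda\|\theta-\theta'\|\le\mathbb E\|w_\theta(x)-w_{\theta'}(x)\|\le\Lambda\|\theta-\theta'\| .$$

**Proposition 1.** *If $(\Phi_0,\Phi)$ has independent standard Gaussian entries, then Assumption 1 holds for every $W$, with $\Lambda=\sqrt d$ and $1/\lambda=2\sqrt{\pi d}\,(1+4m)$.*

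The proof is in Appendix A.2. Our second assumption is the margin condition of Hu et al. (2022), with ties excluded. Let $\Delta(x)$ be the difference in cost, under $\mu(x)$, between the second-best vertex and the best one.

**Assumption 2** (margin). There are $\alpha>0$ and $\Gamma\ge1$ such that $\mathbb P(\Delta(x)\le t)\le(\Gamma t)^\alpha$ for all $t>0$.

A *hard gap*, meaning $\Delta\ge\sigma>0$ almost surely, implies Assumption 2 for every $\alpha$, with $\Gamma=1/\sigma$.

Assumptions of both kinds are needed even for a segment, where the problem is binary classification. That problem is hard without a condition on the features (Chen et al., 2020; Diakonikolas et al., 2022b). Without a margin, it is hard for statistical query algorithms even with Gaussian features (Diakonikolas et al., 2022a).

For an accuracy $\varepsilon\in(0,1)$, we measure complexity by
$$N=\frac{2m\Lambda\Gamma}{\lambda\varepsilon}.$$
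Algorithms are given the constants in the assumptions.

### 1.2 Our contribution

We show that one geometric property of $W$ decides both the landscape of the decision loss and the complexity of learning (**Theorems 3 and 4**). When the property holds, we give a polynomial-time algorithm for every margin exponent (**Theorem 5**). Under a hard gap, we also show that stochastic gradient descent achieves regret proportional to $\gamma_{\rm dec}$, at every level of misspecification (**Theorem 6**). When the property fails, efficient learning is impossible even with $\gamma_{\rm dec}=0$, whatever surrogate or class of policies the learner uses (**Theorem 8**).

Section 2 states the dichotomy, Section 3 gives the quantitative results, and Section 4 applies them to standard problems.

## 2 Our approach

An *edge direction* of $W$ is a vector $q-p$, where $[p,q]$ is an edge. Let $\mathcal A$ be the union of the hyperplanes $e^\perp$ over all edge directions $e$. Every vector with several minimizers lies in $\mathcal A$, because its optimal face contains an edge.

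**Definition 1.** $W$ is a *belt polytope* if every vector in $\mathcal A$ has more than one minimizer.

Equivalently, the cost vectors with several minimizers form a finite union of hyperplanes. These polytopes are classical and are also called generalized zonotopes; see Ziegler (1995, Chapter 7) for background. A polygon is a belt polytope exactly when each side has a parallel side.

To see why the definition matters, consider three items. If we must rank them, a tie between any two costs makes two rankings optimal, so the feasible set is a belt polytope. If we must only select the cheapest, a tie between two items is invisible when the third is cheaper than both. A model that always selects correctly may then be wrong about how the two losers compare.

A *statistical query* (SQ) algorithm accesses $P$ only through expectations of functions of $(x,c)$ with values in $[-1,1]$, each returned up to an additive tolerance.

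**Theorem 3** (dichotomy). *Fix a polytope $W$ and $\alpha>0$. Consider all problems on $W$ that satisfy Assumptions 1 and 2 and have $\gamma_{\rm dec}=0$. The following are equivalent.*

*(a) $W$ is a belt polytope.*

*(b) In every such problem, every local minimizer of $\ell_P$ on $Q$ is global.*

*(c) Some SQ algorithm reaches regret $\varepsilon$ with probability $2/3$, using $\mathrm{poly}(N)$ queries of tolerance $1/\mathrm{poly}(N)$.*

*If noisy XOR is hard (Assumption 7 below), they are also equivalent to the following.*

*(d) Some algorithm reaches regret $\varepsilon$ with probability $2/3$ in time $\mathrm{poly}(N)$.*

The theorem follows from the results of the next section (see Appendix A.9).

## 3 Technical approach and theoretical guarantees

### 3.1 Landscape

**Theorem 4.** *(i) Let $W$ be a belt polytope, let Assumptions 1 and 2 hold, and let $\gamma_{\rm dec}=0$. Then $\ell_P$ strictly decreases along every segment in $Q$ that ends at $\theta^\star$.*

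*(ii) Let $W$ be any other polytope, let the features be standard Gaussian, and fix distinct $\theta^\star,\theta_1\in Q$. There is a cost function with a hard gap for which $\theta^\star$ has regret zero and $\theta_1$ is a strict local minimizer with positive regret.*

The proof is in Appendix A.7. As $\theta$ moves toward $\theta^\star$, the decision moves along edges of $W$, and each step lowers the cost predicted by $\hat c_{\theta^\star}$. On a belt polytope each step also lowers the true cost, however inaccurate that prediction is.

### 3.2 Tractability

Both algorithms use the one-point gradient estimate of Flaxman et al. (2005). For a radius $\delta$, a fresh sample $(x,c)$ and a uniformly random unit vector $U\in\mathbb R^m$, put
$$\hat g(y)=\frac m\delta\,\big(c^\top w_{y+\delta U}(x)\big)\,U. \tag{1}$$
Computing it takes one solver call and requires only the realized cost of the decision taken.

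**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $W$ be a belt polytope, let Assumptions 1 and 2 hold, and suppose that $\gamma_{\rm dec}\le N^{-C_0(1+1/\alpha)^2}$. With probability at least $0.9$, the algorithm of Appendix A.4 returns $\hat\theta\in Q$ such that*
$$\ell_P(\hat\theta)\le\min_{\theta\in Q}\ell_P(\theta)+\varepsilon .$$
*It uses at most $N^{C_0(1+1/\alpha)}$ samples and solver calls, and at most $d$ times as many arithmetic operations.*

The algorithm sees $W$ only through the solver, so $W$ may have exponentially many edge directions.

Theorem 4 alone does not give this result. Under Assumption 2 the gradient of $\ell_P$ can vanish far from $\theta^\star$. We therefore use an ellipsoid method that queries random points near the center. An averaging argument shows that many of these points yield a cut, however thin the ellipsoid has become.

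With a hard gap, gradient descent is enough.

**Theorem 6.** *Let $W$ be a belt polytope, let Assumption 1 hold, and let $\Delta\ge\sigma$ almost surely. Take $\delta\in(0,1]$ with $\delta\ge32m\gamma_{\rm dec}/(\sigma^2\lambda)$. Run $T$ steps of projected stochastic gradient descent on $Q$, starting at $0$, with gradients (1) and step size $\delta/\sqrt{mT}$. The average iterate $\bar\theta$ satisfies*
$$\mathbb E\,\ell_P(\bar\theta)-\ell_P(\theta^\star)\le\frac{32\Lambda}{\sigma\lambda}\Big(2\Lambda\delta+\frac{m^{3/2}}{\delta\sqrt T}\Big).$$
*Consequently, for every value of $\gamma_{\rm dec}$, expected regret $O\big(m\Lambda^2\sigma^{-3}\lambda^{-2}\big)\gamma_{\rm dec}+\varepsilon$ is attainable in polynomial time.*

The proofs are in Appendices A.3 to A.5.

### 3.3 Hardness

A *$K$-XOR sample* with secret $\theta^\star\in\{\pm1\}^m$ is a uniformly random tuple $(i_1,\dots,i_K)\in[m]^K$, together with the label $\prod_j\theta^\star_{i_j}$ flipped with probability $\eta$. We use a standard assumption, also known as sparse learning parity with noise (Alekhnovich, 2003; Feldman et al., 2018). Known polynomial-time algorithms need about $m^{K/2}$ samples.

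**Assumption 7** (noisy XOR). There is $\eta\in(0,1/2)$ such that for every $C$ there is an odd $K\ge3$ with the following property. No randomized algorithm with running time $O(m^C)$ distinguishes, with advantage $1/4$ for all large $m$, between $K$-XOR samples with a uniformly random secret and samples with independent uniform labels.

**Theorem 8.** *Let $W$ be a polytope that is not a belt polytope, and let $C$ be a positive integer. There are constants $\sigma,\varepsilon,\lambda_0,\Lambda>0$ and, for each $m$, a family of problems on $W$ with the following properties. Each problem has $\gamma_{\rm dec}=0$ and $\Delta\ge\sigma$, and satisfies Assumption 1 with constants $\lambda_0/m$ and $\Lambda$. Moreover:*

*(i) For large $m$, no SQ algorithm with $m^C$ queries of tolerance $m^{-C}$ reaches regret $\varepsilon$ with probability $2/3$ on every problem in the family.*

*(ii) Under Assumption 7, no algorithm with running time $m^C$ does so for all large $m$.*

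*The learner may return any policy with values in $W$. In (ii), evaluating the policy counts toward the running time.*

The proof is in Appendix A.8. Every polytope that is not a belt polytope has two adjacent decisions whose comparison can be masked by a third. We make the third decision optimal on a small set of contexts. There, the comparison between the first two can be chosen freely, and we use it to cancel all low-degree information about $\theta^\star$.

Since $\gamma_{\rm dec}=0$ in these problems, Theorem 8 also rules out every polynomial-time guarantee of the form $\mathrm{Reg}\le B\gamma_{\rm dec}+\varepsilon$, however large $B$ is.

## 4 Consequences for standard problems

**Proposition 2.** *Zonotopes are belt polytopes. So is the convex hull of the permutations of a vector with distinct entries. A polytope of dimension $k$ with vertices in $\{0,1\}^d$ is a belt polytope if and only if it has $2^k$ vertices, in which case it is an affine image of a cube.*

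The tractable side thus contains ranking with distinct position weights and single-machine scheduling for total completion time. Counting vertices shows that the hard side contains:

- shortest paths across a directed grid with at least two cells;
- assignment and spanning tree problems on complete graphs, for size parameter at least three;
- selecting $k$ of $d\ge3$ items, for $0<k<d$.

The matrix model $\hat c_\Theta(x)=\Theta x$ need not satisfy Assumption 1, because different matrices can define the same policy. On belt polytopes it can be handled one edge direction at a time.

**Proposition 3.** *Let $W$ be a belt polytope, given with a list of its $n_W$ edge directions up to scale. Let $x\in\mathbb R^k$ be isotropic log-concave, with $k\ge2$, and let Assumption 2 hold. Suppose that some $\Theta^\star x$ almost surely has the same unique minimizer as $\mu(x)$. Then a matrix with regret at most $\varepsilon$ can be found with probability $0.9$ in time $(kd\,n_W\Gamma/\varepsilon)^{O(1+1/\alpha)}$.*

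Both proofs are in Appendix A.10.

**Remark 1.** Our proofs also show what suffices on other polytopes. Suppose that $\hat c_{\theta^\star}(x)$ and $\mu(x)$ almost surely have the same nonzero sign on every edge direction. Then Theorems 5 and 6 hold for any polytope, with $\Delta$ replaced by $\min_e|\mu^\top e|/\|e\|$. For spanning trees and selection, it is enough that the model orders the individual costs correctly.

**Remark 2.** The dichotomy is a worst-case statement over the feature distributions in Assumption 1. For one particular distribution, such as the Gaussian, some other polytopes may be learnable despite their spurious minima. We do not settle this, and we have not optimized the exponents.

## A Appendix

### A.1 Previous approaches

**Surrogate and smoothed losses.** Berthet et al. (2020) smooth the solver by perturbing the predicted costs; (1) perturbs the parameters instead. Huang and Gupta (2024) give nonconvex surrogates whose global minimizers are asymptotically best in class. Sun et al. (2023) give a convex method for the setting in which the optimal decisions are observed. Ziliaskopoulos et al. (2026) express the curvature of the regret near the true cost through the walls of the normal fan.

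Bennouna et al. (2025) introduce a consistent surrogate whose nonzero stationary points are global minimizers. Theorem 8 does not contradict that statement. It shows that the statement cannot yield a polynomial-time best-in-class guarantee for general $W$ with noisy costs.

**Classification and ranking.** For a segment, a hard gap is Massart noise and Assumption 2 is Tsybakov noise. Diakonikolas et al. (2020) treat the first by gradient descent on a nonconvex loss, and Theorem 6 extends that phenomenon to all belt polytopes. Diakonikolas et al. (2021) treat the second under conditions on three-dimensional marginals. Theorem 5 uses a different algorithm and only a condition on pairs of policies. Fotakis et al. (2022) learn linear rankings under bounded noise and Gaussian features. Their reduction to pairwise comparisons is the model for Proposition 3.

For $K$ classes and log-concave features, Diakonikolas et al. (2026) obtain error $\tilde O(K\cdot\mathrm{opt})+\varepsilon$. This does not give vanishing regret when the labels are noisy. The closest lower bound is that of Diakonikolas et al. (2025), who prove distribution-free SQ hardness for three classes. Theorem 8 covers every polytope that is not a belt polytope, under assumptions that make all belt polytopes tractable. For unrestricted $\gamma_{\rm dec}$, best-in-class learning includes agnostic learning of halfspaces, which is cryptographically hard even with Gaussian features (Diakonikolas et al., 2023).

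**Techniques.** The edge path in Lemma 1 is the parametric path of Gass and Saaty (1955). Randomized cutting planes for nonconvex functions appear in Lee and Valiant (2016). Their functions are star-convex, whereas ours are only monotone along rays. Daniely (2016) derives hardness for halfspaces from random XOR. The link between Fourier degree and SQ complexity for planted problems is from Feldman et al. (2018). Cancelling low-degree coefficients by interpolation, as in Lemma 4, is a standard device for dual polynomials (see Razborov and Sherstov, 2010).

### A.2 Proof of Proposition 1

Write $\tilde\theta=(1,\theta)$, and let $\varphi$ be the angle between $\tilde\theta$ and $\tilde\theta'$. On $2Q$ we have $1\le\|\tilde\theta\|^2\le1+4m$ and $\|\tilde\theta\wedge\tilde\theta'\|\ge\|\theta-\theta'\|$. Therefore
$$\frac{\|\theta-\theta'\|}{1+4m}\le\sin\varphi\le\varphi\le\|\theta-\theta'\|. \tag{2}$$
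Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $g_s=g\cos s+g'\sin s$. Up to positive factors, $(\hat c_\theta,\hat c_{\theta'})$ is distributed as $(g_0,g_\varphi)$. The Gaussian width $\omega_W=\mathbb E\max_{w\in W}g^\top w$ lies in $[1/\sqrt{2\pi},\sqrt d]$.

*Lower bound.* We have $\mathbb E(g'\mid g_0)=0$ and $\mathbb E(g'\mid g_\varphi)=g_\varphi\sin\varphi$. The decisions depend only on the direction of $(g,g')\in\mathbb R^{2d}$, which is independent of its norm. Hence
$$\omega_W\sin\varphi=\mathbb E\big(g'^\top(w(g_0)-w(g_\varphi))\big)\le\sqrt{2d}\;\mathbb E\|w(g_0)-w(g_\varphi)\| .$$

*Upper bound.* Almost surely, $w(g_s)$ moves along edges as $s$ varies. Fix an edge with direction $e$. The time in $[0,\pi)$ at which $e^\top g_s=0$ is uniform. Given that time, $g_s$ is standard Gaussian in $e^\perp$. So the edge is traversed during $[0,\varphi]$ with probability $\varphi/\pi$ times its external angle.

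The sum over edges of length times external angle is the first intrinsic volume of $W$, which equals $\sqrt{2\pi}\,\omega_W$ (Schneider, 2014). The expected length of the path is therefore $\sqrt{2/\pi}\,\omega_W\varphi\le\sqrt d\,\varphi$. Now apply (2). ∎

### A.3 Key lemmas for belt polytopes

**Lemma 1.** *Let $W$ be a belt polytope. Let $u$ and $\mu$ have the same unique minimizer, and let $\Delta$ be the gap of $\mu$. If $v$ and $v'\in[v,u]$ have unique minimizers, then*
$$\mu^\top\big(w(v)-w(v')\big)\ge\Delta\,\|w(v)-w(v')\| .$$

*Proof.* The vectors with a given unique minimizer form an open convex set, which misses $\mathcal A$ by Definition 1. The set that contains $\mu$ also contains $u$. Since $W$ has diameter $1$, it contains the open ball of radius $\Delta$ around $\mu$ as well. Thus, for every edge direction $e$,
$$\operatorname{sign}(u^\top e)=\operatorname{sign}(\mu^\top e)\ne0,\qquad|\mu^\top e|\ge\Delta\|e\|. \tag{3}$$
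This is the only use of the belt property, which justifies Remark 1.

Write $v'=(1-t)v+tu$. Keeping $t$ fixed, we may perturb $v$ slightly without changing $w(v)$ or $w(v')$. Choose the perturbation so that $[v,u]$ meets no intersection of two distinct hyperplanes of $\mathcal A$. This excludes only finitely many proper subspaces, each spanned by $u$ and one such intersection.

Every optimal face along the segment is now a vertex or an edge, so the minimizer travels from $w(v)$ to $w(v')$ along edges. When it steps from $p$ to $q$, the function $y\mapsto y^\top(p-q)$ changes from negative to positive. This function is affine along the segment, so it is positive at $u$. By (3), $\mu^\top(p-q)\ge\Delta\|p-q\|$. Sum over the steps and use the triangle inequality. ∎

For the rest of this subsection, $W$ is a belt polytope and Assumption 1 holds. Let $\mathcal G$ be the event that $w_{\theta^\star}(x)$ is the unique minimizer of $\mu(x)$, and put
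$$\rho=1-\mathbb P(\mathcal G),\qquad f(\theta)=\mathbb E\big(\mu^\top w_\theta\,\mathbf 1_{\mathcal G}\big).$$
Then $f$ is $\Lambda$-Lipschitz on $2Q$, and $|f-\ell_P|\le\rho$. Outside $\mathcal G$, the decision $w_{\theta^\star}(x)$ has regret at least $\Delta(x)$. So for every $a>0$,
$$\rho\le\gamma_{\rm dec}/a+\mathbb P(\Delta<a). \tag{4}$$
For $\theta\in2Q$ and $\theta'\in[\theta,\theta^\star]$, apply Lemma 1 on $\mathcal G$ with $u=\hat c_{\theta^\star}(x)$. Together with Assumption 1, it gives, for every $a>0$,
$$f(\theta)-f(\theta')\ge\mathbb E\big(\Delta\|w_\theta-w_{\theta'}\|\mathbf 1_{\mathcal G}\big)\ge a\big(\lambda\|\theta-\theta'\|-\rho-\mathbb P(\Delta<a)\big)_+. \tag{5}$$

By Rademacher's theorem, $G(y)=\nabla f(y)^\top(y-\theta^\star)$ is defined almost everywhere on $2Q$. By (5) and the Lipschitz bound, $0\le G\le3\Lambda\sqrt m$. The next lemma bounds the average of $G$ over an ellipsoid of any shape. Let $\mathbb B$ be the unit ball.

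**Lemma 2.** *Let $\mathcal C=z+M\mathbb B\subseteq2Q$ with $M$ invertible, and suppose that $\theta^\star\in z+RM\mathbb B$ for some $R\ge1$. Put $t=1/(4mR)$. Suppose that $f$ decreases by at least $\omega$ over every step toward $\theta^\star$ of length at least $t\|z-\theta^\star\|$. Then the average of $G$ over $\mathcal C$ is at least $\omega/(8t)$.*

*Proof.* Let $\mathcal C'=z+(1-\frac1{2m})M\mathbb B$. It has at least half the volume of $\mathcal C$. For $y\in\mathcal C'$ and $0\le s\le t$, put $y_s=y+s(\theta^\star-y)$. Then
$$\|M^{-1}(y_s-z)\|\le1-\tfrac1{2m}+sR\le1,$$
so $y_s\in\mathcal C$. By Fubini's theorem, for almost every $y$,
$$f(y)-f(y_t)=\int_0^t\frac{G(y_s)}{1-s}\,ds .$$
The map $y\mapsto y_s$ has Jacobian $(1-s)^m$. Since $G\ge0$ and $(m+1)t\le1/2$,
$$\int_{\mathcal C'}\big(f(y)-f(y_t)\big)dy\le\frac t{(1-t)^{m+1}}\int_{\mathcal C}G\le2t\int_{\mathcal C}G .$$
The integrand on the left is nonnegative. On the half of $\mathcal C'$ where $(y-z)^\top(z-\theta^\star)\ge0$, we have $\|y-\theta^\star\|\ge\|z-\theta^\star\|$, so the integrand is at least $\omega$ there. The left side is therefore at least $\omega\operatorname{vol}(\mathcal C)/4$. ∎

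For a function $\phi$, write $\phi_\delta(y)=\mathbb E\,\phi(y+\delta V)$, with $V$ uniform in $\mathbb B$. The divergence theorem gives $\nabla f_\delta(y)=\frac m\delta\mathbb E\big(f(y+\delta U)U\big)$. We also have $\nabla f_\delta(y)=\mathbb E\,\nabla f(y+\delta V)$. Hence, whenever $y+\delta\mathbb B\subseteq2Q$,
$$\|\hat g(y)\|\le\frac m\delta,\qquad\|\mathbb E\,\hat g(y)-\nabla f_\delta(y)\|\le\frac{m\rho}\delta,\qquad\nabla f_\delta(y)^\top(y-\theta^\star)\ge G_\delta(y)-\Lambda\delta. \tag{6}$$

### A.4 Proof of Theorem 5

**Parameters.** Put
$$\varepsilon'=\frac\varepsilon{2\Lambda},\quad b=\frac{\lambda\varepsilon'}{16m^2},\quad\omega=\frac{(b/3)^{1+1/\alpha}}\Gamma,\quad\delta=\frac\omega{90\Lambda m^{3/2}},\quad\zeta=5\Lambda\delta\sqrt m=\frac\omega{18m}.$$
Then $\delta\le\varepsilon'\le1/2$ and $1/\delta=N^{O(1+1/\alpha)}$.

Let $\rho_0=\delta^2/(2m)$. Applying (4) with $a=(\rho_0/2)^{1/\alpha}/\Gamma$ shows that $\rho\le\rho_0$ whenever $\gamma_{\rm dec}\le a\rho_0/2$. The hypothesis on $\gamma_{\rm dec}$ ensures this when $C_0$ is large enough.

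In particular, $\rho\le b/3$. Applying (5) with $a=(b/3)^{1/\alpha}/\Gamma$ now shows that $f$ decreases by at least $\omega$ over every step toward $\theta^\star$ of length at least $\varepsilon'/(16m^2)$.

Finally, put
$$T=\lceil16m^2\log(2\sqrt m/\delta)\rceil+1,\quad J=\lceil6\Lambda\sqrt m\,\omega^{-1}\log(20T)\rceil,\quad n=\lceil80m^2TJ/\delta^4\rceil .$$

**Algorithm.** Maintain an ellipsoid $\mathcal E=z+M\mathbb B$, initially $2\sqrt m\,\mathbb B$. Call $\mathcal C=z+M\mathbb B/(4m)$ its *core*. Repeat the following for at most $T$ rounds.

1. If $\mathcal C\not\subseteq\frac32Q$, choose $y\in\mathcal C$ and a signed coordinate vector $g$ with $g^\top y>3/2$.
2. Otherwise, draw $J$ points $y$ uniformly from $\mathcal C$. At each point, let $g$ be the average of $n$ independent copies of $\hat g(y)$. Choose a pair $(y,g)$ with $\|M^\top g\|\ge4m\zeta$. If there is none, stop.
3. Replace $\mathcal E$ by the smallest ellipsoid containing $\{\theta\in\mathcal E:\ g^\top(\theta-z)\le\|M^\top g\|/(2m)\}$.

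Return the projection of $z$ onto $Q$. The algorithm uses at most $TJn=N^{O(1+1/\alpha)}$ samples and solver calls.

By Chebyshev's inequality and a union bound, with probability at least $0.95$ every average is within $\delta/2$ of its mean. On this event, (6) gives $\|g-\nabla f_\delta(y)\|\le\delta$ for every sampled point.

**Step 1: every ellipsoid contains $\theta^\star+\delta\mathbb B$.** Let $\theta$ lie in this ball. For a point $y$ sampled in instruction 2, we have $\|y-\theta\|\le3\sqrt m$. So (6) gives
$$g^\top(y-\theta)\ge G_\delta(y)-2\Lambda\delta-3\delta\sqrt m\ge G_\delta(y)-\zeta. \tag{7}$$
The chosen pair therefore satisfies $g^\top(\theta-y)\le\zeta\le\|M^\top g\|/(4m)$. In instruction 1, we have $g^\top(\theta-y)\le0$. In both cases $y\in\mathcal C$, so $g^\top(y-z)\le\|M^\top g\|/(4m)$. Adding the two bounds shows that the cut keeps $\theta$.

**Step 2: the algorithm stops in instruction 2.** The shallow-cut formula (Bland et al., 1981) gives the new ellipsoid explicitly. For $m\ge2$, the ratio of volumes is
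$$\Big(\frac{m^2-1/4}{m^2-1}\Big)^{(m-1)/2}\,\frac{m+1/2}{m+1}\le e^{-1/(8(m+1))}\le e^{-1/(16m)} .$$
For $m=1$ it is $3/4$. By Step 1, there are at most $16m^2\log(2\sqrt m/\delta)<T$ cuts.

**Step 3: it is unlikely to stop far from $\theta^\star$.** Suppose that $\mathcal C\subseteq\frac32Q$ and $\|z-\theta^\star\|\ge2\varepsilon'$. Fix $V\in\mathbb B$. The ellipsoid $\mathcal C+\delta V$ lies in $2Q$, and its center is at distance at least $\varepsilon'$ from $\theta^\star$. By Step 1, $\theta^\star\in\mathcal E+\delta V$.

Lemma 2 therefore applies with $R=4m$ and $t=1/(16m^2)$. It shows that the average of $G$ over $\mathcal C+\delta V$ is at least $\omega$. Averaging over $V$ gives $\mathbb E\,G_\delta(y)\ge\omega$ for $y$ uniform in $\mathcal C$. Since $G_\delta\le3\Lambda\sqrt m$,
$$\mathbb P\big(G_\delta(y)\ge\omega/2\big)\ge\frac\omega{6\Lambda\sqrt m}.$$
Such a point passes the test in instruction 2. Indeed, $y$ and $\theta^\star$ both lie in $\mathcal E$, so (7) gives
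$$2\|M^\top g\|\ge g^\top(y-\theta^\star)\ge9m\zeta-\zeta\ge8m\zeta .$$
The $J$ draws contain no such point with probability at most $1/(20T)$.

With probability at least $0.9$, the algorithm thus stops with $\|z-\theta^\star\|<2\varepsilon'$. Projection onto $Q$ does not increase this distance, and $\ell_P$ is $\Lambda$-Lipschitz. Hence $\ell_P(\hat\theta)\le\ell_P(\theta^\star)+\varepsilon$. ∎

### A.5 Proof of Theorem 6

Note that $\sigma\le1$. Taking $a=\sigma$ in (4) gives $\rho\le\gamma_{\rm dec}/\sigma\le\sigma\lambda\delta/(32m)$. By (5), $f$ then decreases by at least $\sigma\lambda\delta/(8m)$ over every step toward $\theta^\star$ of length at least $\delta/(4m)$.

Let $y\in Q$. If $\|y-\theta^\star\|\ge\delta$, apply Lemma 2 to $y+\delta\mathbb B$ with $R=\|y-\theta^\star\|/\delta$. It gives $G_\delta(y)\ge\sigma\lambda\|y-\theta^\star\|/16$. Otherwise, $G_\delta(y)\ge0\ge\sigma\lambda\|y-\theta^\star\|/16-\Lambda\delta$. The bias in (6) is at most $\sigma\lambda/32$, so in both cases
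$$\mathbb E\,\hat g(y)^\top(y-\theta^\star)\ge\frac{\sigma\lambda}{32}\|y-\theta^\star\|-2\Lambda\delta. \tag{8}$$

The iterates $\theta_k$ of projected gradient descent with step size $h=\delta/\sqrt{mT}$ satisfy (Zinkevich, 2003)
$$\frac1T\sum_{k=1}^T\hat g(\theta_k)^\top(\theta_k-\theta^\star)\le\frac{\|\theta^\star\|^2}{2hT}+\frac{hm^2}{2\delta^2}\le\frac{m^{3/2}}{\delta\sqrt T}.$$
Take expectations and apply (8). Convexity of the norm and the Lipschitz bound on $\ell_P$ give the stated inequality.

For the last claim, let $\delta_0=\max\{32m\gamma_{\rm dec}/(\sigma^2\lambda),\ \varepsilon\sigma\lambda/(512\Lambda^2)\}$. If $\delta_0>1$, the claim is trivial, because regret never exceeds $1$. Otherwise some $\delta\in\{1,\frac12,\frac14,\dots\}$ lies in $[\delta_0,2\delta_0]$, and it gives the claim with $T$ polynomial. We do not know $\gamma_{\rm dec}$, so we try every such $\delta$ down to $\varepsilon\sigma\lambda/(512\Lambda^2)$ and select among the outputs on fresh samples. ∎

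### A.6 Key lemmas for other polytopes

**Lemma 3.** *Suppose that $W$ is not a belt polytope. Then there are an edge $[p,q]$ with direction $e=q-p$, a vertex $p_0\notin\{p,q\}$, and vectors $v_0,r\in e^\perp$ such that*
$$W^\star(v_0+sr)=[p,q]\ \text{ for }0<s\le1,\qquad W^\star(v_0+sr)=\{p_0\}\ \text{ for }-1\le s<0 .$$
*The line $v_0+\mathbb Rr$ is contained in no hyperplane of $\mathcal A$ other than $e^\perp$.*

*Proof.* There is an edge whose orthogonal hyperplane $H$ contains a vector $v'$ with a unique minimizer. The vectors whose optimal face is exactly this edge form a nonempty, relatively open subset of $H$. Choose one of them, $v$, that lies on no other hyperplane of $\mathcal A$.

The other hyperplanes meet $[v,v']$ in finitely many points, which cut it into open pieces. A vertex is optimal exactly when no incident edge improves it, so the signs on the edge directions determine the optimal face. The optimal face is therefore constant on each piece, and it is either a vertex or an edge orthogonal to $H$.

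On the first piece it is an edge. On the last it is a vertex, because having a unique minimizer is an open condition. Let $v_0$ be the common endpoint of two consecutive pieces of different types, and let $r$ be a short vector pointing into the piece of edge type. Finally, $p$ and $q$ have equal cost throughout $H$, so neither of them is $p_0$. ∎

By compactness, for each $s_0\in(0,1]$ there is $\kappa\in(0,1]$ with the following property: if $s_0\le|s|\le1$, then every vector within distance $\kappa$ of $v_0+sr$ has all its minimizers in $W^\star(v_0+sr)$. In particular, for such $s$ and for $|t|\le\kappa$,
$$W^\star(v_0+sr+te)=\begin{cases}\{p_0\}&\text{if }s<0,\\ \{p\}&\text{if }s>0,\ t>0,\\ \{q\}&\text{if }s>0,\ t<0.\end{cases} \tag{9}$$

**Lemma 4.** *For every $L\ge1$ there are $D\ge2L$ and functions $F,h:\{\pm1\}^D\to\mathbb R$ with the following properties. Here $S$ is the set of points with fewer than $L$ coordinates equal to $+1$.*

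1. *$F-\frac12$ and $h$ have no Fourier coefficients of degree below $L$.*
2. *$F\in[-\frac34,-\frac14]$ on $S$, and $F\in[\frac14,\frac34]$ outside $S$.*
3. *$|h|\le1$ everywhere, and $h>0$ outside $S$.*

*Proof.* The number of monomials of degree below $L$ is $\sum_{j<L}\binom Dj=|S|$. Each Fourier coefficient of $\mathbf 1_S$ is at most $|S|2^{-D}$ in absolute value. So the part $\phi$ of $\mathbf 1_S$ of degree below $L$ satisfies $|\phi|\le|S|^22^{-D}$, which is at most $1/4$ for large $D$. Take $F=\frac12-\mathbf 1_S+\phi$.

A nonzero multilinear polynomial of degree below $L$ cannot vanish on $S$. To see this, write it in the $0/1$ variables $(1+b_j)/2$ and evaluate it at the indicator vector of a minimal monomial that occurs. Hence every linear functional on these polynomials is a combination of evaluations at points of $S$.

Apply this to the functional $g\mapsto-\sum_{b\notin S}g(b)$. Use the resulting coefficients as the values of $h$ on $S$, and put $h=1$ outside $S$. Then $\sum_bh(b)g(b)=0$ for every $g$ of degree below $L$. Rescale so that $|h|\le1$. ∎

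### A.7 Proof of Theorem 4

(i) Letting $a\to0$ in (4) gives $\rho=0$, so $f=\ell_P$. For $\theta'\ne\theta$, the right side of (5) is positive when $a$ is small.

(ii) Apply Lemma 3, and take $\kappa$ for $s_0=1$. Write
$$(\Phi_0,\Phi)=\Psi_\perp+\frac e{\|e\|}g^\top,$$
where the columns of $\Psi_\perp$ lie in $e^\perp$. The vector $g\in\mathbb R^{m+1}$ is standard Gaussian and independent of $\Psi_\perp$. With $\tilde\theta=(1,\theta)$, let $O$ be the event that
$$\|\Psi_\perp\tilde\theta^\star-(v_0-r)\|<\frac\kappa3,\quad\|\Psi_\perp\tilde\theta_1-(v_0+r)\|<\frac\kappa3,\quad\|\Psi_\perp\|_{\rm op}<R,\quad\|g\|<\frac\kappa{3\sqrt{1+4m}} .$$
The vectors $\tilde\theta^\star$ and $\tilde\theta_1$ are linearly independent, so $\mathbb P(O)>0$ for large $R$.

On $O$ we have $w_{\theta^\star}=p_0$. If also $\theta\in Q$ and $\|\theta-\theta_1\|\le\kappa/(3R)$, then $w_\theta$ is $p$ or $q$ according as $g^\top\tilde\theta$ is positive or negative.

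For each vertex $w$, fix a unit vector $n_w$ with unique minimizer $w$. For a small $\nu>0$, define
$$c=\begin{cases}v_0-r+\kappa\operatorname{sign}(g^\top\tilde\theta_1)\,e&\text{on }O,\\ \nu\,n_{w_{\theta^\star}(x)}&\text{outside }O.\end{cases}$$
By (9), $w_{\theta^\star}(x)$ is the unique minimizer of $c$. The cost takes finitely many values, so it has a hard gap. The regret of $\theta_1$ is positive, because its decisions on $O$ are wrong.

Given $O$, the law of $g$ is rotation invariant. So $g^\top\tilde\theta$ and $g^\top\tilde\theta_1$ have opposite signs with conditional probability $\varphi/\pi$, where $\varphi$ is the angle between $\tilde\theta$ and $\tilde\theta_1$. Each such disagreement raises the cost by $\kappa\|e\|^2$. By (2) and Proposition 1, for $\theta$ near $\theta_1$,
$$\ell_P(\theta)-\ell_P(\theta_1)\ge\Big(\frac{\kappa\|e\|^2\,\mathbb P(O)}{\pi(1+4m)}-\nu\sqrt d\Big)\|\theta-\theta_1\| .$$
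The coefficient is positive for small $\nu$. Finally, rescale so that $\|c\|\le1$. ∎

### A.8 Proof of Theorem 8

Take $p,q,p_0,e,v_0,r$ from Lemma 3. Fix an integer $L\ge3C+1$, and take $D,S,F,h$ from Lemma 4. Let $\kappa$ be as in (9) for $s_0=1/(8D)$. No constant below depends on $m$.

**Step 1: the features.** A context consists of the following independent uniform variables:

- indices $i_0,\dots,i_D\in[m]$;
- signs $\xi_0,\dots,\xi_D\in\{\pm1\}$;
- offsets $\tau\in[-2,2]$ and $\tau'\in[-\frac12,\frac12]$.

Define $\hat c_\theta(x)=v_0+s_\theta r+t_\theta e$, where
$$s_\theta=\frac1{4D}\Big(\sum_{j=1}^D\xi_j\theta_{i_j}+D-2L+1+\tau'\Big),\qquad t_\theta=\frac\kappa4\big(\xi_0\theta_{i_0}+\tau\big).$$
This model is affine in $\theta$. On $2Q$ we have $|s_\theta|\le1$ and $|t_\theta|\le\kappa$.

**Step 2: Assumption 1 holds.** By Lemma 3, no hyperplane of $\mathcal A$ contains the plane $\{v_0+sr+te\}$. So $\mathcal A$ meets this plane in finitely many lines. Given the indices and signs, $(s_\theta,t_\theta)$ is uniform on a rectangle of fixed size, which proves almost sure uniqueness.

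Changing $\theta$ to $\theta'$ translates this point by $O(\|\theta-\theta'\|)$. The decision can change only if the point lies within that distance of one of the lines. This has probability $O(\|\theta-\theta'\|)$, which gives a constant $\Lambda$.

For the lower bound, symmetry of the signs gives $\mathbb P(s_\theta\ge s_0)\ge1/2$. Independently of this event, $t_\theta$ and $t_{\theta'}$ have opposite signs with probability $\|\theta-\theta'\|_1/(4m)$. Suppose that both events occur. By (9), $w_\theta$ is one endpoint of $[p,q]$. Since $\hat c_{\theta'}^\top e=t_{\theta'}\|e\|^2$, the prediction $\hat c_{\theta'}$ strictly prefers the other endpoint, so $w_{\theta'}\ne w_\theta$. We may therefore take $\lambda_0$ to be one eighth of the least distance between vertices.

**Step 3: the costs.** Fix a secret $\theta^\star\in\{\pm1\}^m$. Put $b_j=\xi_j\theta^\star_{i_j}$ and $b=(b_1,\dots,b_D)$. These signs are independent and uniform. If $k$ coordinates of $b$ equal $+1$, then $4Ds_{\theta^\star}=2(k-L)+1+\tau'$. So $s_{\theta^\star}\le-s_0$ when $b\in S$, and $s_{\theta^\star}\ge s_0$ otherwise. Define
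$$\bar\mu(x)=v_0+F(b)\,r+\kappa\operatorname{sign}(b_0+\tau)\,h(b)\,e .$$
By (9) and Lemma 4, $\bar\mu(x)$ and $\hat c_{\theta^\star}(x)$ almost surely have the same unique minimizer. When $b\in S$, this minimizer is $p_0$, and the sign of $h$ does not matter.

Let $\mathcal I$ be the family of subsets of $\{0,\dots,D\}$ with at least $L$ elements, and write $b_I=\prod_{j\in I}b_j$. The function $\operatorname{sign}(b_0+\tau)$ equals $b_0$ for $|\tau|<1$ and $\operatorname{sign}(\tau)$ for $|\tau|>1$. So Lemma 4 gives
$$\bar\mu(x)=\mu_0+\sum_{I\in\mathcal I}a_I(\tau)\,b_I,\qquad\mu_0=v_0+r/2,$$
where the vectors $a_I(\tau)$ are bounded and do not depend on the secret.

Fix constants $\beta_I\in(0,1]$. To generate a cost, draw $I\in\mathcal I$ uniformly and independently of $x$. Then draw a sign $\chi$ with $\mathbb E(\chi\mid x,I)=\beta_Ib_I$, and put
$$c=\kappa_1\big(\mu_0+|\mathcal I|\,\beta_I^{-1}\chi\,a_I(\tau)\big),$$
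where the constant $\kappa_1>0$ ensures that $\|c\|\le1$. Call the law of $(x,c)$ $P_{\theta^\star}$. Its conditional mean is $\kappa_1\bar\mu$, so $\gamma_{\rm dec}=0$. The mean takes values in a finite set that does not depend on $m$, so $\Delta\ge\sigma$ for a constant $\sigma>0$.

Let $P_0$ be the law obtained when $\chi$ is an independent fair sign. For a policy $\pi$, put $\psi_\pi(x,c)=c^\top(\pi(x)-p)\in[-1,1]$. Under $P_0$ the conditional mean is $\kappa_1\mu_0$, for which $p$ is optimal. Under $P_{\theta^\star}$ the constant policy $p$ has regret at least $\sigma\,\mathbb P(b\in S)\ge\sigma2^{-D}$. With $\varepsilon=\sigma2^{-D-1}$, every policy thus satisfies
$$\mathbb E_{P_0}\psi_\pi\ge0,\qquad\mathbb E_{P_{\theta^\star}}\psi_\pi\le\mathrm{Reg}(\pi)-2\varepsilon. \tag{10}$$

**Step 4: statistical queries.** Let $\psi$ be a query. Let $\psi_I(x)\in[-1,1]$ be half the difference between its values at $\chi=1$ and $\chi=-1$. Then
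$$\mathbb E_{P_{\theta^\star}}\psi-\mathbb E_{P_0}\psi=\mathbb E_I\big(\beta_I\,\mathbb E_x(\psi_I(x)\,b_I)\big).$$
Take $\theta^\star$ uniformly random, and fix $I$ with $|I|=k\ge L$. Expand $(\mathbb E_x\psi_Ib_I)^2$ using two independent contexts, and average over $\theta^\star$. The average vanishes unless the $2k$ indices involved can be matched into equal pairs. That event has probability at most $(2k)^km^{-k}$. By Jensen's inequality,
$$\mathbb E_{\theta^\star}\big(\mathbb E_{P_{\theta^\star}}\psi-\mathbb E_{P_0}\psi\big)^2=O(m^{-L}).$$

Fix the algorithm's randomness, and answer each query by its expectation under $P_0$. This determines at most $m^C$ queries and an output $\pi$. Add $\psi_\pi$ to the list of queries. By Chebyshev's inequality and a union bound, all these answers are within $m^{-C}$ of their values under $P_{\theta^\star}$, except for a fraction $O(m^{3C-L})=O(1/m)$ of the secrets.

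For the remaining secrets, the answers are valid and (10) gives $\mathrm{Reg}(\pi)\ge2\varepsilon-m^{-C}>\varepsilon$. Averaging over the algorithm's randomness yields a secret on which it fails with probability $1-O(1/m)$. This proves (i), for any $L\ge3C+1$ and any choice of the $\beta_I$.

**Step 5: reduction from noisy XOR.** Take $K$ from Assumption 7 for the exponent $C+2$, and let $L=\max\{3C+1,2K^2\}$. Two operations produce XOR samples of other arities with the same secret.

- Concatenating two samples and multiplying their labels adds their arities.
- Draw one $K$-XOR sample, and then draw more until one has the same first index. Delete that index from both, concatenate them, and multiply their labels. This gives arity $2K-2$, at an expected cost of $O(m)$ samples.

Both operations keep the indices independent and uniform, and both map uniform labels to uniform labels. Since $K$ is odd, $K$ and $2K-2$ are coprime. Every integer $k\ge2K^2$ is therefore a nonnegative integer combination of them. So for each $I\in\mathcal I$ we can produce samples of arity $|I|$. Their labels have correlation $\beta_I$ with the true parity, where $\beta_I$ is a known power of $1-2\eta$. Use these constants in Step 3.

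To generate $(x,c)$, draw $I$ and one sample of arity $|I|$. Use its indices as $(i_j)_{j\in I}$, and draw the rest of the context afresh. Let $\chi$ be its label times $\prod_{j\in I}\xi_j$. Then $x$ is independent of $I$. The pair $(x,c)$ has law $P_{\theta^\star}$ if the labels come from the secret $\theta^\star$, and law $P_0$ if they are uniform.

Suppose that a learner as in (ii) exists. Run it on these samples, estimate $\mathbb E\,\psi_\pi$ for its output from $O(\varepsilon^{-2})$ fresh samples, and accept if the estimate is below $-\varepsilon/2$. If the learner or its policy exceeds the time limit or returns an infeasible point, substitute the decision $p$.

By (10), this test accepts with probability at least $0.6$ under $P_{\theta^\star}$, and at most $0.05$ under $P_0$. Its expected running time is $\tilde O(m^{C+1})$. Stopping it after $m^{C+2}$ steps changes these probabilities by $o(1)$. This contradicts Assumption 7. ∎

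### A.9 Proof of Theorem 3

Theorem 4 and Proposition 1 show that (a) and (b) are equivalent. Theorem 5 shows that (a) implies (d). Its algorithm needs only the vectors $\mathbb E\,\hat g(y)$, to accuracy $\delta/2$. After averaging over $U$, each coordinate is the expectation of a function of $(x,c)$ bounded by $m/\delta$. So (a) also implies (c).

Conversely, the problems in Theorem 8 satisfy Assumption 2 for every $\alpha$ and have $N=O(m^2)$. If $W$ is not a belt polytope, an algorithm of complexity $O(N^k)$, for an integer $k$, would contradict Theorem 8 with $C=2k+1$. ∎

### A.10 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* A vector has several minimizers on a zonotope exactly when it is orthogonal to a nonzero generator. By the rearrangement inequality, it has several minimizers on the stated permutation polytope exactly when two of its coordinates are equal. In both cases these vectors form a finite union of hyperplanes.

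A belt polytope of dimension $k$ has $k$ linearly independent edge directions. Their hyperplanes cut $\mathbb R^d$ into $2^k$ open regions. Each region contains a vector with a unique minimizer, and by (3), different regions give different minimizers. So there are at least $2^k$ vertices.

A 0/1 polytope of dimension $k$ projects injectively onto some $k$ coordinates. It therefore has at most $2^k$ vertices, with equality only if the projection is the whole cube. In that case it is an affine image of the cube, and hence a zonotope. ∎

*Proof of Proposition 3.* Fix a unit edge direction $e$. By (3), $e^\top\mu(x)$ has the sign of $e^\top\Theta^\star x$ and has absolute value at least $\Delta(x)$. So the problem on the segment $[0,1]$ with cost $e^\top c$ is decision-well-specified and satisfies Assumption 2.

Under an isotropic log-concave law, two homogeneous halfspaces disagree with probability within constant factors of the angle between them (Vempala, 2010; Balcan and Long, 2013). By (2), Assumption 1 holds for each of the $2k$ normalizations described in Section 1.1.

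Apply Theorem 5 to each normalization, repeat to raise the confidence, and select on fresh samples. As in (4), small regret implies small disagreement, and hence a small angle. For any $\zeta\in(0,1)$, we thus obtain a unit vector $a_e$ within $\zeta$ of $\Theta^{\star\top}e/\|\Theta^{\star\top}e\|$, in time $(k\,n_W\Gamma/\zeta)^{O(1+1/\alpha)}$.

Now solve the following linear feasibility problem in $\Theta$ and $(s_e)$:
$$s_e\ge1,\qquad\|\Theta^\top e-s_ea_e\|_\infty\le\zeta s_e\qquad\text{for all }e .$$
A large multiple of $\Theta^\star$ is feasible. For any solution, the angle between $\Theta^\top e$ and $\Theta^{\star\top}e$ is $O(\zeta\sqrt k)$ for every $e$. Outside an event of probability $O(n_W\zeta\sqrt k)$, the vectors $\Theta x$ and $\Theta^\star x$ therefore have the same signs on all edge directions, and so the same minimizer. Taking $\zeta$ to be a small constant multiple of $\varepsilon/(n_W\sqrt k)$ completes the proof. ∎
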